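# Markov Equivalence of Relational Causal Models with Latent Attributes: A Decidability Dichotomy under Path Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two fully observed Relational Causal Models (RCMs) are Markov equivalent under path semantics exactly when their ground graphs are Markov equivalent on every relational skeleton, and this can be tested efficiently. We determine when this skeleton-wise equivalence remains decidable for acyclic RCMs with latent attributes. Call a relationship class *plain* if it is binary and has no attributes, or if all of its cardinalities are *one*. If every relationship class is plain, two inequivalent models already differ on a skeleton of exponential size, and equivalence is coNEXP-complete. If any other kind of relationship class is allowed alongside one-to-one binary ones, equivalence is undecidable, even when all latent attributes are parentless and the two models differ by a single confounder. With selection variables as well, it is undecidable even when all relationships are binary, one-to-one and attribute-free.

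## 1 INTRODUCTION

Constraint-based causal discovery can recover a model only up to Markov equivalence, so it depends on knowing which models are equivalent. For Causal Bayesian Networks this question is settled in the fully observed case (Verma and Pearl, 1990). It is also settled with latent and selection variables, where ancestral graphs yield a polynomial-time test (Richardson and Spirtes, 2002; Ali et al., 2009). Latent variables are especially hard to ignore in relational data, since related entities tend to share unmeasured causes.

Maier et al. (2013) studied the discovery of Relational Causal Models (RCMs) through abstract ground graphs, which Lee and Honavar (2015) showed to be incomplete for relational d-separation. Lee and Honavar (2016) then introduced *path semantics* and characterized the Markov equivalence of fully observed RCMs. They proved that it coincides with equivalence of the ground graphs on every skeleton, and reduced this infinite condition to finitely many *canonical unshielded triples*. They proposed an extension along the lines of ancestral graphs as future work. Negro et al. (2025) extended the FCI algorithm to latent relational confounders, working with abstract ground graphs truncated at a hop threshold. Ejaz and Bareinboim (2026) studied the identification of causal effects across skeletons. To our knowledge, it has remained open whether skeleton-wise equivalence with latent attributes can be decided at all.

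We show that the answer depends on the kinds of relationships in the schema. Latent attributes create arbitrarily long chains of colliders, and a difference between two models may become visible only along such a chain. In a smallest counterexample, every collider is close to one of the two ends of the chain. If all relationships are plain, path semantics lets us shortcut a chain that passes through one item too often, and this bounds the counterexample. Otherwise a chain can stay close to an entity without ever passing through it, and can simulate an arbitrary computation.

Our contributions are: (i) a bound on the size of a skeleton that distinguishes two models over a plain schema, with a matching coNEXP-hardness result; (ii) a proof that every non-plain kind of relationship, used alongside one-to-one binary ones, makes skeleton-wise equivalence undecidable; and (iii) a proof that selection variables make it undecidable even over plain schemas.

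## 2 PRELIMINARIES

A *walk* in a directed acyclic graph (DAG) may repeat vertices and edges. An interior occurrence of a vertex is a *collider* if both neighboring edges of the walk point into it. A walk between distinct vertices $a,b\notin W$ is *open* given $W$ if its colliders are exactly the occurrences of members of $W$. The vertices $a$ and $b$ are d-connected given $W$ if and only if such a walk exists (Studený, 1998). Two sets are d-separated if and only if all pairs of their members are.

We use two elementary facts.

- **(W1)** Following the arrows from any edge of a walk leads, along a directed path, to a collider or an endpoint.
- **(W2)** An open walk stays open if we delete a closed subwalk whose first and last edges both point into its base vertex.

**Relational Domain** A *schema* specifies entity classes, relationship classes, attribute classes and cardinalities. Each relationship class $R$ has at least two distinct participating entity classes $E$, each with $card(R,E)\in\{one,many\}$.

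A *skeleton* $\sigma$ is a finite bipartite graph of *items*, which are entities and relationships. A relationship is adjacent to exactly one entity of each participating class. If $card(R,E)=one$, an entity of class $E$ is adjacent to at most one relationship of class $R$. It does not matter below whether two relationships of one class may have the same participants. A *subskeleton* is a set of items that contains all participants of each of its relationships.

### 2.1 RELATIONAL CAUSAL MODEL

A *relational path* $P$ is an alternating sequence of entity and relationship classes in which consecutive classes are related by participation. The subsequence $[E,R,E]$ is not allowed, and $[R,E,R]$ is allowed only if $card(R,E)=many$. The path has $|P|-1$ *hops*. We write $P\bowtie Q$ for concatenation at a shared end class.

Under path semantics, the terminal set $P|_i$ consists of the items $j$ joined to $i$ by a path of *distinct* items whose classes spell $P$. We then say that $P$ is *realized* from $i$.

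An RCM $\mathcal M$ is a finite set of dependencies $P.Y\to[I].X$, where $P$ starts at the class $I$ of the attribute $X$ and ends at the class of $Y$. We assume that the *class dependency graph*, which has an edge $Y\to X$ for each dependency, is acyclic. The *ground graph* $\mathcal G^{\mathcal M}_\sigma$ has an edge $j.Y\to i.X$ whenever $j\in P|_i$ for such a dependency. A path of items that produces the edge is a *support* of it.

Path semantics is monotone: if $\sigma_0$ is a subskeleton of $\sigma$, then $\mathcal G^{\mathcal M}_{\sigma_0}$ is a subgraph of $\mathcal G^{\mathcal M}_\sigma$.

**Latent Attributes** Each attribute class is either observed or latent, and so are its ground vertices. The skeleton is always observed. A vertex *feeds* another if there is a directed path from the first to the second whose interior is latent. Two distinct observed vertices are *confounded* if one latent vertex feeds both.

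## 3 MARKOV EQUIVALENCE WITH LATENT ATTRIBUTES

We compare models with the same item classes, cardinalities and observed attribute classes. Their latent attribute classes may differ.

**Definition 1 (Markov Equivalence).** A *witness* for $(\mathcal M,\mathcal M')$ is a tuple $(\sigma,a,b,W)$, with $a$, $b$ and $W$ observed, such that $a$ and $b$ are d-connected given $W$ in $\mathcal G^{\mathcal M}_\sigma$ and d-separated given $W$ in $\mathcal G^{\mathcal M'}_\sigma$. The models are *Markov equivalent* if there is no witness for $(\mathcal M,\mathcal M')$ or for $(\mathcal M',\mathcal M)$.

Lee and Honavar (2016) define equivalence by *relational* d-separations. These are statements about relational variables $P.X$ that must hold for every skeleton and base item at once. Their Theorem 3 shows that the two definitions agree for fully observed models. With latent attributes, relational d-separation can miss differences that are evident on a given skeleton, which is why we use Definition 1.

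**Example 2.** Persons have one observed attribute $X$, and belong to clubs and to teams through two many-to-many relationship classes. In $\mathcal M$, a latent attribute of each club affects its members. The model $\mathcal M'$ adds a latent attribute of teams that does the same. The models differ on a skeleton consisting of two teammates. Yet neither entails a relational d-separation of $P.X$ and $Q.X$ given a finite set $\mathbf W$ of relational variables containing neither.

To see this, realize $P\ne Q$ in a tree from a base item $i$, ending at persons $a$ and $b$, and put $a$ and $b$ in a new club. If neither lies in a terminal set of $\mathbf W$, they are d-connected.

Otherwise a longest path $P^*$ in $\mathbf W$ has at least four hops. Replace the new club by a chain $a,c_1,\dots,c_n,b$ with $n=|P^*|$, in which consecutive persons share a new club. Attach each $c_j$ to $i$ by a new copy of $P^*$. The copies share only $i$ and, if $i$ is a relationship, the entity that follows it. Every path from $i$ to $a$ or $b$ that leaves the tree is longer than $P^*$. Hence every $c_j$ is conditioned on, $a$ and $b$ are not, and the chain is open.

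**Definition 3 (Plain).** The *kind* of a relationship class consists of its arity, its cardinalities, and whether it may carry attributes, observed or latent. A kind is *plain* if it is binary and attribute-free, or if all its cardinalities are *one*. A schema is plain if all its relationship classes are.

Networks with any number of node and edge types, and with attributes on nodes only, have plain schemas. A many-to-one relationship with a latent attribute is not plain. Neither is a ternary relationship with a *many* participant.

**Theorem 4 (Dichotomy).** *Let $\mathcal K$ be a set of kinds that contains the binary, one-to-one, attribute-free kind. Consider deciding the Markov equivalence of two RCMs with latent attributes, given together with a schema whose relationship classes have kinds in $\mathcal K$.*

1. *If every kind in $\mathcal K$ is plain, the problem is coNEXP-complete.*
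2. *Otherwise it is undecidable, and is $\Pi^0_1$-complete.*

The theorem follows from Corollary 8 and Theorems 11 and 13.

## 4 SMALL WITNESSES FOR PLAIN SCHEMAS

We show that a suitably chosen witness has bounded radius and bounded degree. The first lemma holds for any two DAGs with the same observed vertices. It is a two-graph version of the fact that minimal separators consist of ancestors (Tian et al., 1998).

**Lemma 5.** *Let $(\sigma,a,b,W)$ be a witness for $(\mathcal M,\mathcal M')$ with $|W|$ as small as possible. Then every member of $W$ is an ancestor of $a$ or $b$ in $\mathcal G^{\mathcal M'}_\sigma$.*

*Proof.* Write $\mathcal G$ and $\mathcal G'$ for the two ground graphs. Suppose the claim fails. Among the members of $W$ that are ancestors of neither $a$ nor $b$ in $\mathcal G'$, let $w$ be the last in a topological order of $\mathcal G'$. Put $W_0=W\setminus\{w\}$. Then $w$ is not an ancestor in $\mathcal G'$ of any member of $W_0\cup\{a,b\}$.

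By (W1), a walk from $a$ to $b$ that is open given $W_0$ in $\mathcal G'$ would avoid $w$, and so would be open given $W$. Hence $W_0$ d-separates $a$ and $b$ in $\mathcal G'$.

Suppose that $w$ were d-connected to both $a$ and $b$ given $W_0$ in $\mathcal G'$. Take open walks from $a$ and from $b$, each stopped at its first visit to $w$. By (W1), both end with an edge into $w$. Together they form a walk that is open given $W$, which is impossible. So we may assume that $W_0$ d-separates $a$ and $w$ in $\mathcal G'$.

Now take a walk from $a$ to $b$ that is open given $W$ in $\mathcal G$. If it avoids $w$, then $(\sigma,a,b,W_0)$ is a witness. Otherwise its segment up to the first visit to $w$ shows that $(\sigma,a,w,W_0)$ is a witness. Both cases contradict minimality. □

The degree bound uses the skew set-pair inequality (Frankl, 1982). Let $A_1,\dots,A_N$ be sets of size $r$ and $B_1,\dots,B_N$ sets of size $s$. If $A_i\cap B_i=\emptyset$ for all $i$ and $A_i\cap B_j\ne\emptyset$ for all $i<j$, then $N\le\binom{r+s}{r}$. Using set pairs to splice simple paths goes back to Monien (1985).

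**Lemma 6.** *Let $\mathcal M$ have at most $m$ dependencies, each with at most $h$ hops. Take a shortest walk between two vertices of $\mathcal G^{\mathcal M}_\sigma$ that is open given $W$, and choose one support for each step. Then every item lies on the supports of at most $2m(h+1)2^h$ steps.*

*Proof.* Fix an item $g$, a dependency, a direction of traversal and a position. Consider, in order, the steps of the walk that use this dependency in this direction and have $g$ at this position of their support. Read each support in the direction of traversal. For the $i$th such step, let $A_i$ be the set of items before $g$ and $B_i$ the set of items after $g$. Then $A_i\cap B_i=\emptyset$.

Suppose $A_i\cap B_j=\emptyset$ for some $i<j$. Follow the $i$th support up to $g$ and the $j$th support from $g$ on. This is a path of distinct items with the same sequence of classes. It supports an edge from the start of the $i$th step to the end of the $j$th step, oriented like both steps. Using this edge gives a shorter open walk, a contradiction.

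The set-pair inequality therefore allows at most $2^h$ such steps. There are at most $2m(h+1)$ choices of dependency, direction and position. □

**Theorem 7.** *Let $\mathcal M$ and $\mathcal M'$ be RCMs over a plain schema, of total size $m$ including the schema. Suppose that their dependencies have at most $h$ hops, and that directed paths in their class dependency graphs have at most $d$ edges. If there is a witness for $(\mathcal M,\mathcal M')$, there is one whose skeleton has at most*

$$2\Delta^{2dh+2}\ \text{items},\qquad\text{where }\Delta=m+4m(h+1)2^h.$$

*Proof.* Choose a witness $(\sigma,a,b,W)$ with $|W|$ as small as possible over all skeletons. Take a shortest walk from $a$ to $b$ that is open given $W$ in $\mathcal G^{\mathcal M}_\sigma$, and choose supports. Let $\sigma_0$ consist of the items on these supports and all participants of the relationships among them.

Let $W_0$ be the part of $W$ that lies on $\sigma_0$. The walk is open given $W_0$ in $\mathcal G^{\mathcal M}_{\sigma_0}$. By monotonicity, $W_0$ d-separates $a$ and $b$ in $\mathcal G^{\mathcal M'}_{\sigma_0}$. So $(\sigma_0,a,b,W_0)$ is a witness, and $W_0=W$ by minimality.

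*Radius.* Apply Lemma 5 to this witness. Every collider of the walk is an ancestor of $a$ or $b$ in $\mathcal G^{\mathcal M'}_{\sigma_0}$. Its item is therefore within distance $dh$, in $\sigma_0$, of the item of $a$ or $b$. By (W1), every item on a support is within distance $dh$ of the item of a collider or an endpoint. So all of $\sigma_0$ lies within distance $2dh+1$ of two items.

*Degree.* A relationship has at most $m$ neighbors. An entity has at most $m$ neighbors in classes whose cardinalities are all *one*. Any other relationship of $\sigma_0$ is binary and attribute-free. It cannot be the end of a support, so it is interior to one, and both of its participants lie on that support. Each support through an entity contributes at most two neighbors. By Lemma 6, all degrees are at most $\Delta$.

The two balls of radius $2dh+1$ contain at most $2\Delta^{2dh+2}$ items. □

**Corollary 8.** *Over plain schemas, Markov equivalence is in coNEXP. For fixed $d$ and $h$, it is in coNP.*

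*Proof.* Guess a witness, in either direction, within the bound $N$ of Theorem 7. Construct both ground graphs by listing all sequences of at most $h+1$ items, and test d-separation. This takes time polynomial in $mN^{h+1}$. □

## 5 LOWER BOUNDS

Our reductions produce two models that differ by one latent confounder. In the first two, it confounds a cause and its effect. We begin with a condition under which such a confounder cannot be detected. It adapts the notion of an invisible edge (Zhang, 2008).

### 5.1 UNDETECTABLE CONFOUNDERS

Let $y$ be an observed vertex of a DAG. A set $Q$ of observed vertices is *sealed* for $y$ if

- every member of $Q$ feeds $y$, and
- $Q$ contains every observed vertex that feeds, or is confounded with, a member of $Q$.

**Lemma 9.** *Let $t$ and $y$ be distinct observed vertices of a DAG $\mathcal G$, where $y$ has no children. Form $\mathcal G^+$ by adding a parentless latent vertex $\ell$ with children $t$ and $y$. Suppose that, in $\mathcal G$, either $t$ and $y$ are confounded or $t$ belongs to a set $Q$ sealed for $y$. Then $\mathcal G$ and $\mathcal G^+$ have the same d-separations among observed vertices.*

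*Proof.* Every open walk of $\mathcal G$ is open in $\mathcal G^+$. Conversely, fix observed $a$, $b$ and $W$. Among the open walks from $a$ to $b$ in $\mathcal G^+$ with the fewest visits to $\ell$, take a shortest one, and suppose that it visits $\ell$. By (W2), it does not turn back at $\ell$, and it visits $y$ only once. After reversing it if necessary, it therefore passes through $\ell$ exactly once, as $t\leftarrow\ell\to y$.

If $t$ and $y$ are confounded in $\mathcal G$, we can replace this segment by the directed paths from their common latent ancestor. The result is an open walk that avoids $\ell$.

Otherwise, let $z$ be the last observed vertex outside $W$ at or before this occurrence of $t$. It exists because the first vertex of the walk is outside $W$. All observed vertices after $z$, up to and including $t$, are colliders.

Let $x\in Q$ be one of these colliders, and let $x'$ be the preceding observed vertex. The segment from $x'$ to $x$ lies in $\mathcal G$, has a latent interior without colliders, and ends with an edge into $x$. So $x'$ equals $x$, feeds $x$, or is confounded with $x$. In each case $x'\in Q$.

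Going backwards from $t$, we obtain $z\in Q$. Replace the part of the walk from $z$ to $y$ by a directed path with latent interior. Again the result is open and avoids $\ell$, a contradiction. □

### 5.2 TRAVERSING A GRID

The *rectangle tiling problem* gives a finite set of square tiles with colored sides, one color being white. It asks whether some rectangle with at least two rows and two columns can be tiled so that touching sides match and the white sides are exactly those on the boundary. This problem is $\Sigma^0_1$-complete, by the standard encoding of Turing machines (van Emde Boas, 1997). We discard tiles with two opposite white sides.

**Grid Schema** There is an entity class of *cells* for each tile $\theta$ and each parity $c\in\mathbb Z_2^2$. All relationship classes are binary, one-to-one and attribute-free.

A *right* relationship class leads from $(\theta,c)$ to $(\theta',c+(1,0))$ when two conditions hold. First, the right side of $\theta$ and the left side of $\theta'$ have the same non-white color. Second, the tiles agree on whether their top is white, and on whether their bottom is white. The *up* classes are defined symmetrically. Moves *left* and *down* traverse these relationships backwards.

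Two families of relational paths are *forbidden*:

- **(F1)** paths $[E',R,E,R',E'']$ where $R\ne R'$ lie on the same side of $E$;
- **(F2)** paths that move left, up, right and down, in this order.

A skeleton is *clean* if it realizes no forbidden path. In a clean skeleton, (F1) gives each cell at most one neighbor on each side. Moreover, four moves as in (F2) must return to the starting cell. Indeed, the first four cells have different parities and the fifth has the parity of the first, so any other outcome is a path of distinct items.

Forbidding a simple path in order to force two vertices to coincide is also the idea behind the undecidability of query containment under injective semantics (Figueira and Romero, 2023).

**Automaton** A *configuration* is a pair of a state and a cell. The automaton has the following rules, each of which applies only if the required neighbor exists.

| State | Current tile | Move | Next state |
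|---|---|---|---|
| scan | right not white, bottom white | right | scan |
| scan | right not white, bottom not white | right | drop |
| drop | any | down | rise |
| rise | any | up | scan |
| scan | right white, top not white | left | back |
| back | left not white | left | back |
| back | left white | up | scan |

A configuration in state *scan* is *initial* if its tile has white left and bottom sides. It is *accepting* if its tile has white right and top sides. Two configurations are *joined* if they are connected by transitions, ignoring direction.

**Lemma 10.** *A tiling exists if and only if, in some clean skeleton, an initial configuration is joined to an accepting one.*

*Proof.* A tiled rectangle is a clean skeleton, and the automaton traverses it row by row.

Conversely, in a clean skeleton each configuration has at most one successor, and accepting ones have none. So the two ends of a transition agree on whether their runs accept, as in Lewis and Papadimitriou (1982). The run from the initial configuration therefore accepts.

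The run first scans a row that has white bottoms and is white at both ends. Suppose it has just scanned a row $r_0,\dots,r_n$ and has not accepted. It then returns to $r_0$ and moves up to a cell $s_0$.

Assume that $s_i$ is the upper neighbor of $r_i$. Then $s_i$ has a white right side exactly when $i=n$. If $i<n$, the run moves right to a cell $s_{i+1}$, down to a cell $r'$, and back up. The cells $r_{i+1},r_i,s_i,s_{i+1},r'$ follow the moves in (F2), so $r'=r_{i+1}$.

By induction, each row has the same length as the previous row and matches it. The last row has white tops, so the rows form a tiling. □

### 5.3 UNDECIDABILITY

**Theorem 11.** *Fix any kind that is not plain. Markov equivalence is $\Pi^0_1$-complete over schemas whose relationship classes are of this kind or are binary, one-to-one and attribute-free. This holds even if all latent classes are parentless, all dependencies have at most ten hops, and the two models differ only by one latent class that affects two attributes of its own entity.*

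*Proof.* Witnesses can be enumerated, so the problem is in $\Pi^0_1$. We construct two models that are equivalent exactly when no tiling exists.

**Schema.** Add to the grid schema an entity class $B$ of *hubs*. For each cell class $E$, add a relationship class $\Pi_E$ of the given kind. Place $B$ in a position of cardinality *many*, $E$ in another position, and new entity classes in any remaining positions. We call the relationships of class $\Pi_E$ *memberships*.

If the kind may carry attributes, put $K_E=\Pi_E$. Otherwise its arity is at least three, and we let $K_E$ be one of the new entity classes. In both cases $K_E$ may carry attributes, and each membership determines one item of class $K_E$, its *tag*. Let $\iota_E$ and $\beta_E$ be the shortest relational paths to $K_E$ through $\Pi_E$, from $E$ and from $B$ respectively.

**Models.** Hubs have observed attributes $T$ and $Y$. Cells have an observed attribute $X_q$ for each state $q$. We identify the configuration $(q,e)$ with the vertex $e.X_q$. The model $\mathcal M_0$ has four groups of dependencies.

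1. *Transitions.* Let $\tau$ be an instance of a rule, leading from state $q$ at class $E$ to state $q'$ at class $E'$ along a relationship class $R$. Add an observed attribute $Z_\tau$ to $E'$, a latent $H_\tau$ to $K_E$, and a latent $H'_\tau$ to $K_{E'}$. The dependencies are
$$\iota_E.H_\tau\to[E].X_q,\qquad([E',R,E]\bowtie\iota_E).H_\tau\to[E'].Z_\tau,$$
$$\iota_{E'}.H'_\tau\to[E'].Z_\tau,\qquad\iota_{E'}.H'_\tau\to[E'].X_{q'}.$$

2. *Start and end.* If $E$ has white left and bottom sides, add a latent $H$ to $K_E$, with $\iota_E.H\to[E].X_{scan}$ and $\beta_E.H\to[B].T$. If $E$ has white right and top sides, add an observed $U$ to $E$, with $[E].U\to[E].X_{scan}$.

3. *Causes of $Y$.* These are $[B].T$, every $[B,\Pi_E,E].X_q$, and, for each $\tau$ as above, $[B,\Pi_{E'},E'].Z_\tau$ and $[B,\Pi_E,E,R,E'].Z_\tau$.

4. *Alarms.* For each path $F$ below, add a latent $L_F$ to its terminal class, with $F.L_F\to[B].T$ and $F.L_F\to[B].Y$.
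   - (a) $[B,\Pi_E,E]\bowtie\iota_E$, if $card(\Pi_E,E)=many$.
   - (b) $[B,\Pi_E,K_E,\Pi_E,E]$, if $K_E$ is an entity class with $card(\Pi_E,K_E)=many$.
   - (c) $[B,\Pi_E,E,R,E',\Pi_{E'},B]$, for each grid relationship class $R$, in either direction.
   - (d) $[B,\Pi_E,E]\bowtie F'$, for each forbidden path $F'$ that starts at $E$.

The model $\mathcal M_1$ adds a latent $L$ to $B$, with $[B].L\to[B].T$ and $[B].L\to[B].Y$. Both models are acyclic and meet the restrictions in the theorem.

**Quiet hubs.** Fix a skeleton. The *group* of a hub $v$ is the set of cells that share a membership with $v$. Call $v$ *quiet* if no alarm path is realized from it. If $v$ is quiet, the alarms give three properties.

- By (a) and (b), each cell of the group has exactly one membership, and its tag belongs to no other membership.
- By (c), a neighbor of a group cell is itself in the group if it has any membership.
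- By (d), the group induces a clean grid skeleton.

In $\mathcal M_0$, the parents of $v.Y$ for a quiet $v$ are $v.T$, the configurations at group cells, and the vertices $e'.Z_\tau$ for which $e'$ or its predecessor $e$ along $R$ is in the group.

By the second property, every latent parent of one of these vertices lies on the tag of a group cell. By the first, the only confounded pairs that involve these vertices are:

- $v.T$ and an initial configuration in the group;
- $e.X_q$ and $e'.Z_\tau$, for $e$ in the group;
- $e'.Z_\tau$ and $e'.X_{q'}$, for $e'$ in the group.

Let $Q_v$ be the set of vertices reachable from $v.T$ through confounded pairs. Then every member of $Q_v$ is a parent of $v.Y$. The configurations in $Q_v$ are exactly those joined, within the group, to an initial configuration.

**Suppose no tiling exists.** If $v$ is not quiet, an alarm confounds $v.T$ and $v.Y$ in $\mathcal M_0$. If $v$ is quiet, then $Q_v$ contains no accepting configuration, by Lemma 10. No observed vertex then feeds a member of $Q_v$, so $Q_v$ is sealed for $v.Y$.

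In both cases Lemma 9 allows us to add $v.L$. We can do so for one hub after another, because $Q_v$ contains no attribute of another hub. Hence the models are equivalent.

**Suppose a tiling exists.** Take the tiled rectangle and a single hub $v$. Give each cell one membership with $v$, using new entities as the other participants. Then $v$ is quiet, and $Q_v$ contains the accepting configuration $x$. Let $u$ be its parent of class $U$, and let $W$ be the set of parents of $v.Y$ in $\mathcal M_0$, all of which are observed.

In $\mathcal M_0$, the set $W$ d-separates $u$ from $v.Y$ by the local Markov property. In $\mathcal M_1$, consider the walk that starts with $u\to x$, follows confounded pairs to $v.T$, and ends with $v.T\leftarrow v.L\to v.Y$. It is open given $W$, so the models are not equivalent. □

The hub is adjacent to a membership of every cell, but it lies only on the first and last few supports of this walk. This is how a non-plain relationship escapes Lemma 6.

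**Corollary 12.** *Over the schemas of Theorem 11, no computable function bounds the size of a smallest witness. Nor can any algorithm assign to each model a finite representation that is identical for two models exactly when they are Markov equivalent.*

*Proof.* Either would decide equivalence. □

### 5.4 HARDNESS FOR PLAIN SCHEMAS

The *torus tiling problem* gives a set of tiles with horizontal and vertical compatibility relations, a number $n\ge2$ in unary, and prescribed tiles for the first $n$ cells of the bottom row. It asks whether the $2^n\times2^n$ torus can be tiled accordingly. It is NEXP-complete (Börger et al., 1997, Section 6.1).

**Theorem 13.** *Markov equivalence is coNEXP-hard, even if all relationship classes are binary, one-to-one and attribute-free.*

*Proof.* We replace the group of a hub by a quadtree of depth $n$.

**Schema.** Level $0$ consists of the class $B$. For $1\le k<n$, level $k$ has one entity class for each position in $\{0,1\}^2$. Level $n$ has one *leaf* class for each position and tile.

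A *parent* relationship class joins each class to each class one level above it. Within each level $k\ge1$, *right* classes flip the first bit of the position and *up* classes flip the second. Between leaf classes, they exist only for compatible tiles.

We forbid the following paths.

- (a) From a parent of an entity, through that entity, to another parent.
- (b) From a leaf, through its parent, to another leaf in the same position.
- (c) From $B$ down to a prescribed cell, ending at a leaf class with the wrong tile. The positions along the path spell the cell's coordinates in binary.
- (d) Paths that detect a misplaced right neighbor $e'$ of an entity $e$ with parent $p$. Below, $f$ has the same level and position as $e'$. If $e$ has first bit $0$ or level $1$, forbid the class sequence of $f,p,e,e'$, where $f$ is a child of $p$. Otherwise forbid that of $f,p',p,e,e'$, where $f$ is a child of a right neighbor $p'$ of $p$. Forbid the analogous paths for upper neighbors.

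In (d), the only entities that can coincide are $f$ and $e'$. The path is therefore realized unless $f=e'$.

**Models.** Leaves have observed attributes $X_0,X_1,X_2$. Entities at levels $1,\dots,n-1$ have $X_0,\dots,X_6$. Entities of class $B$ have $X_2,\dots,X_6$, and also $Y$ and $U$, with $[B].U\to[B].X_6$. We write $T$ for the attribute $X_2$ of $B$. The *exit* of an entity is $X_2$ for a leaf and $X_6$ otherwise.

In $\mathcal M_0$, parentless latent attributes confound the following pairs:

- $e.X_0$ and $e.X_1$, if $e$ has a right neighbor;
- $e.X_1$ and $e.X_2$, if $e$ has an upper neighbor;
- $e.X_{i+1}$ and $f.X_0$, and also the exit of $f$ and $e.X_{i+2}$, if $f$ is a child of $e$ in the $i$th position, $1\le i\le4$.

Each pair uses its own latent class for each relevant relationship class, placed on the neighbor or the child. Since relationships are one-to-one, each of these latent vertices has at most two children.

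Every entity also has two latent attributes $A$ and $A'$. Each is a direct cause of the attribute of the same name at the entity's parent. Every $X_i$ is a direct cause of $A$ at the same entity. At $B$, we add $A\to Y$ and $A'\to T$. For each forbidden path $F$ starting at a class $E$, add a latent $L_F$ with $F.L_F\to[E].A$ and $F.L_F\to[E].A'$.

As before, $\mathcal M_1$ adds a latent common cause $L$ of $T$ and $Y$ on $B$. Both models are acyclic and have polynomial size.

**Quiet roots.** The *tree* of an entity $v$ of class $B$ consists of $v$ and all entities that reach $v$ by moving to parents. Call $v$ quiet if no forbidden path is realized from an entity of its tree. If $v$ is not quiet, some vertex of class $L_F$ feeds both $v.T$ and $v.Y$.

If $v$ is quiet, then by (a) and (b) every other entity in its tree has exactly one parent, and every entity has at most one child in each position. Every $X$-vertex of the tree feeds $v.Y$. The $A'$-vertices of the tree feed no observed vertex except $v.T$, and have no parents other than $A'$-vertices of the tree.

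So the confounded pairs involving $X$-vertices of the tree are only those listed above, and they stay within the tree. They form a subgraph of the path that tours a complete quadtree from $v.T$ to $v.X_6$. Define $Q_v$ as before. Then $v.X_6\in Q_v$ exactly when the tree is complete and every entity in it other than $v$ has a right and an upper neighbor.

In that case, (d) shows by induction on $k$ that the neighbors at level $k$ are the adjacent nodes of the $2^k\times2^k$ torus. The leaves then form a tiling, which has the prescribed tiles by (c).

**Conclusion.** If no tiling exists, then $v.X_6\notin Q_v$ for every quiet $v$, so $Q_v$ is sealed for $v.Y$. Lemma 9, applied to one root after another, shows that the models are equivalent.

If a tiling exists, take the complete quadtree over it, with torus neighbors at every level. Its root $v$ is quiet, and $v.X_6\in Q_v$. Let $W$ be the set of all $X$-vertices.

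In $\mathcal M_1$, the confounded pairs and $v.L$ give a walk from $v.U$ to $v.Y$ that is open given $W$. In $\mathcal M_0$, consider the set consisting of $v.Y$ and the $A$-vertices. Its only other neighbors are $X$-vertices, and their edges point into it. Any walk from $v.Y$ to $v.U$ therefore contains a member of $W$ as a non-collider. So the models are not equivalent. □

### 5.5 SELECTION VARIABLES

Suppose that some attribute classes are *selected*: they are neither observed nor latent, and all their ground vertices are added to every conditioning set in Definition 1. A selected collider need not be close to either end of a walk, so hubs are no longer needed.

**Theorem 14.** *With both latent and selected attribute classes, Markov equivalence is $\Pi^0_1$-complete, even if all relationship classes are binary, one-to-one and attribute-free.*

*Proof.* Membership in $\Pi^0_1$ is as before. Use the grid schema, with two selected attributes $X_q^1$ and $X_q^2$ for each state $q$. The model $\mathcal M_0$ has the following parentless latent attributes.

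- For each transition and each of the two copies, a latent is a parent of the two configurations involved.
- For each forbidden path $F$, a latent on its terminal class is a parent, along $F$, of all selected attributes of the first cell.
- Each cell with white left and bottom sides has an observed $Z$, which shares a latent parent with its $X^1_{scan}$.
- Each cell with white right and top sides has an observed $Y$, which shares a latent parent with its $X^2_{scan}$.

The model $\mathcal M_1$ adds a latent parent of $Y$ and $X^1_{scan}$ on the same cell.

Delete the observed vertices from a ground graph. Call two observed vertices *linked* if they have parents in the same connected component of what remains. All latent vertices are parentless and all other vertices are childless. Hence $a$ and $b$ are d-connected, given $W$ and the selected vertices, exactly when a sequence of links leads from $a$ to $b$ through members of $W$. The models are thus equivalent on a skeleton exactly when they have the same links.

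Consider a maximal set $C$ of mutually joined configurations. If a forbidden path is realized from one of its cells, the two copies of $C$ lie in one component, and the new latents on $C$ add no link.

Otherwise the two copies lie in separate components, and the cells of $C$ induce a clean skeleton. Any two $Y$-vertices attached to $C$ are already linked through the second copy. The new latents therefore add a link exactly when $C$ contains both an initial and an accepting configuration, in which case they link a $Z$ to a $Y$. By Lemma 10, this happens in some skeleton exactly when a tiling exists. □

## 6 SUMMARY AND DISCUSSION

We classified the skeleton-wise Markov equivalence problem for acyclic RCMs with latent attributes under path semantics, according to the kinds of relationships allowed alongside one-to-one binary ones. Over plain schemas, finitely many skeletons of bounded size take over the role of canonical unshielded triples, and the problem is coNEXP-complete. With any other kind of relationship it is undecidable. There is then no computable counterpart of the completed partially-directed RCM that represents equivalence classes exactly.

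The undecidable case is not exotic. It includes latent attributes on many-to-many relationships, as in the running example of Negro et al. (2025), and it holds under their assumption that no latent variable is a descendant of another. It does not contradict guarantees stated for truncated abstract ground graphs. It shows that no computable representation of that sort can capture equivalence on all skeletons for all such schemas.

Several questions remain open. (i) We have not determined the decidability of the coarser equivalence based on relational d-separation (Example 2). (ii) Our lower bounds let the schema grow with the input, and a classification of individual fixed schemas would be more informative. (iii) Our coNEXP-hardness proof uses chains of latent attributes, so the exact complexity for plain schemas with parentless latents is open. (iv) Theorem 7 uses monotonicity, which fails under bridge burning semantics, and we do not know whether it has an analogue there.
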